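# Preconditioned Categorical Distributional Reinforcement Learning: Lower Bounds and a Square-Root Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far preconditioning can reduce the dependence of KL-based categorical reinforcement learning on the number of atoms $m$. Error is measured in Kolmogorov distance, and step sizes are deterministic with divergent sum. In the Monte Carlo setting, with constant, polynomially decaying or stable step sizes, both the C51 update and the preconditioned update of Kastner et al. (2025) need polynomially many samples in $m$ before the error stays below a fixed constant. The square root of their preconditioner needs only $O(\log^3 m)$. For stable step sizes and worst-case initial probabilities of at least $m^{-2}$, this is optimal among **all** fixed preconditioners. From the uniform initialisation we prove the lower bound $\Omega(\log^2 m)$.

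With bootstrapping at horizon $H$, a modified square root reaches time-averaged error $\varepsilon$ in $\mathrm{poly}(H,\log m,1/\varepsilon)$ synchronous updates. For expected updates with bounded step sizes and $2\le H\le\log m$, its worst-case complexity $\Theta(H\log^4 m)$ is optimal among preconditioners that make Bellman backups non-expansive.

## 1. Introduction

Categorical distributional reinforcement learning represents each return distribution by probabilities on $m$ fixed atoms (Bellemare et al., 2017). A finer grid gives a better approximation. When the probabilities are updated directly with a Cramér loss, refining the grid costs no additional samples in Cramér or Wasserstein distance (Peng et al., 2024; Kaya & Hashemi, 2026).

Agents such as C51 instead update softmax logits with a KL loss. Kastner et al. (2025) call this algorithm KL-CTD. They introduce a preconditioned variant, PKL-CTD, and prove that it converges. They also suggest scaling learning rates by $\sqrt m$ to transfer them between grids, and they leave finite-sample analysis open.

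This paper studies how much any preconditioner can achieve. Section 3 shows that some preconditioning is needed even for value estimation. Section 4 places KL-CTD and PKL-CTD at the two ends of a family of algorithms, whose midpoint is exponentially better conditioned than either end. Section 5 proves a lower bound for every preconditioner and shows that the midpoint attains it. Section 6 treats bootstrapping.

The table gives the number of Monte Carlo samples after which the expected Kolmogorov error stays below $1/20$. It assumes stable step sizes and worst-case initial probabilities of at least $m^{-2}$.

| Preconditioner | Samples |
|---|---|
| None (KL-CTD) | $\Omega(m\log m)$ |
| $C^\top C$ (PKL-CTD) | $\Omega(m\log m)$ |
| Square root (Definition 4.2) | $\Theta(\log^3 m)$ |
| Any | $\Omega(\log^3 m)$ |

## 2. Background

The atoms are $z_i=(i-1)/(m-1)$ for $1\le i\le m$. We assume throughout that $m$ exceeds an absolute constant. The symbols $c$, $\lesssim$ and $\asymp$ involve only absolute positive constants unless stated otherwise.

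### 2.1. Categorical updates

For $z\in[0,1]$, let $h(z)$ be the two-hot probability vector with mean $z$, supported on the neighbouring atoms. Fix a policy in a finite MDP with discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. A transition from a state $x$ produces a target $y(x)$ in one of two ways.

- It terminates with payoff $G\in[0,1]$. Then $y(x)=h(G)$.
- It gives a reward $R\in[0,1-\gamma]$ and a next state $X'$. Then $y(x)=T_Rp(X')$, where $p$ is the current prediction and $T_rp=\sum_i p_i\,h(r+\gamma z_i)$.

The expected target is the categorical Bellman operator applied to $p$. This operator has a unique fixed point $\tilde p^\pi$ (Rowland et al., 2018).

Let $W=\{v\in\mathbb R^m:\mathbf 1^\top v=0\}$. A *preconditioner* is a symmetric matrix $M$ that is positive definite on $W$. With a fresh transition from every state, the synchronous update is

$$\phi_{k+1}(x)=\phi_k(x)+\alpha_kM\big(y_k(x)-p_k(x)\big),\qquad p_k(x)=\operatorname{softmax}(\phi_k(x)).\tag{1}$$

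KL-CTD has $M=I$. PKL-CTD has $M=C^\top C$, where $(Cv)_j=\sum_{i\le j}v_i$. The *expected update* replaces $y_k$ by its conditional mean.

In the *Monte Carlo setting* there is one state and every transition terminates. The targets are then i.i.d., with mean $q=\tilde p^\pi$.

### 2.2. Step sizes and error

On $W$, write $\langle v,w\rangle=v^\top Mw$ and $\|v\|^2=\langle v,v\rangle$. A scalar multiple of $M$ can be absorbed into the step sizes, so we rescale every preconditioner to have

$$D:=\max_{i,j}\|e_i-e_j\|=1.$$

It follows that $\|p-p'\|\le \mathrm{TV}(p,p')\le1$ for probability vectors $p,p'$.

A *schedule* is a deterministic sequence $\alpha_k\ge0$ with $\sum_k\alpha_k=\infty$. It may depend on $m$ and $M$. We write

$$t_n=\sum_{k<n}\alpha_k,\qquad Q_n=\sum_{k<n}\alpha_k^2.$$

A schedule is *stable* if every $\alpha_k\le8$. Above this threshold, the expected Monte Carlo update is locally unstable at full-support targets near $(e_i+e_j)/2$, where $\|e_i-e_j\|=1$.

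An initialisation is *$B$-bounded* if every initial probability is at least $e^{-B}$. Uniform logits have $B=\log m$. Larger values of $B$ allow warm starts, as after a change of policy.

We use the Kolmogorov distance $d(p,q)=\|C(p-q)\|_\infty$. It controls all threshold probabilities, however small a part of the grid the returns occupy. It also dominates the value, Wasserstein and Cramér errors.

**Definition 2.1.** In the Monte Carlo setting, the algorithm *settles by time $N$* from a given initialisation if $\mathbb E\,d(p_k,q)\le1/20$ for every $k\ge N$ and every return distribution.

For comparison, the empirical distribution settles in a number of samples independent of $m$.

## 3. Motivation for preconditioning

We first consider only the value estimate $V_k=z^\top p_k$ of $V=z^\top q$.

**Theorem 3.1.** *Run KL-CTD in the Monte Carlo setting from uniform logits, with any schedule. Suppose that $\mathbb E|V_k-V|\le1/20$ for every $k\ge N$ and every return distribution. Then $N\gtrsim\sqrt m$. If the schedule is constant or stable, then $N\gtrsim m$.*

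Large early steps can lift a few sampled atoms above the rest. The proof shows that their excess logit mass later drains into the wrong part of the grid.

By Proposition 5.3 below, PKL-CTD meets the same requirement with $N\lesssim\log m$. Preconditioning therefore gives an exponential gain for value estimation that no schedule can reproduce.

## 4. A geometric perspective on preconditioning

The update responds to errors through the norm $\|\cdot\|$. Learning is slow when this norm can be small while the Kolmogorov error is large.

**Definition 4.1.** The condition numbers of a normalised preconditioner are

$$\overline\kappa=\max_{p\ne q}\frac{d(p,q)^2}{\|p-q\|^2},\qquad \underline\kappa=\max_{d(p,q)=1}\frac1{\|p-q\|^2},$$

where $p,q$ range over probability vectors. Thus $1\le\underline\kappa\le\overline\kappa$.

KL-CTD barely distinguishes the uniform distributions on the two halves of the grid. PKL-CTD barely distinguishes two adjacent atoms. This suggests interpolating between them.

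**Definition 4.2.** Let $\Pi$ be the orthogonal projection onto $W$. For $s\in[0,1]$, let $M_s$ equal $(\Pi C^\top C\Pi)^s$ on $W$ and vanish on constants. We call $M_{1/2}$ the *square-root preconditioner*.

Softmax ignores constant shifts, so $M_0$ gives KL-CTD and $M_1$ gives PKL-CTD. Each $M_s$ is diagonal in the discrete cosine basis, and can be applied in $O(m\log m)$ operations.

**Proposition 4.3.** *For fixed $s\ne1/2$, we have $\underline\kappa(M_s)\asymp\overline\kappa(M_s)\asymp m^{|2s-1|}$, with constants depending on $s$. At the midpoint,*

$$\overline\kappa(M_{1/2})\le4(1+\log m)^2.$$

No preconditioner improves on this order. This is a form of the known margin bound for threshold functions (Forster et al., 2003). We need a version with explicit witnesses.

**Proposition 4.4.** *For every preconditioner there is an index $j$, with $\lfloor m/4\rfloor<j\le m-\lfloor m/4\rfloor$, such that the distributions*

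$$q\propto\sum_{\sqrt m<l\le m/4}\frac{e_{j-l}}l,\qquad q'\propto\sum_{\sqrt m<l\le m/4}\frac{e_{j+l}}l$$

*satisfy $\|q-q'\|\le34/\log m$. In particular, $\underline\kappa\gtrsim\log^2m$.*

## 5. Analysis of the Monte Carlo setting

### 5.1. Lower bounds

We now show that $\underline\kappa$ limits the nonlinear stochastic algorithm.

**Theorem 5.1.** *Take any preconditioner and any schedule. If the algorithm settles by time $N$ from some initialisation, then*

$$\alpha_k\le1+\sum_{k<l<N}\alpha_l\quad\text{for every }k,\tag{2}$$

$$t_N^2/\underline\kappa+Q_N\gtrsim\underline\kappa.\tag{3}$$

*If it settles by time $N$ from every $B$-bounded initialisation, where $B\ge2\log m$, then the right side of (3) improves to $B^2\underline\kappa$.*

**Corollary 5.2.** *From any initialisation, including the uniform one, settling by time $N$ requires:*

1. *$N\gtrsim\underline\kappa$ for constant or stable schedules;*
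2. *$N\ge c_\beta\,\underline\kappa^{1/(2\beta)}$ for $\alpha_k=\alpha_0(k+1)^{-\beta}$, with $\beta\in(1/2,1)$ and any $\alpha_0$;*
3. *$N\ge\frac12\log_2\underline\kappa-O(1)$ for every schedule.*

For KL-CTD and PKL-CTD, the first two bounds are polynomial in $m$, however the learning rate is scaled. The third bound, with Proposition 4.4, shows that no preconditioner and schedule give a settling time independent of $m$.

### 5.2. A matching upper bound

For $n\ge2$, put $b=\lceil\log_2n\rceil$ and $\ell=\lfloor n/(2b)\rfloor$. The *halving schedule* first takes $n-b\ell$ steps of size $1$. It then takes $\ell$ steps of each size $2^{-1},\dots,2^{-b}$, and uses $\alpha_k=1/k$ for $k\ge n$. It is stable and satisfies the Robbins–Monro conditions.

**Proposition 5.3.** *Take any preconditioner and any $B$-bounded initialisation in the Monte Carlo setting.*

1. *If all step sizes are at most $4$, then $\mathbb E\|p_k-q\|^2\le2B/t_k+Q_k/8$.*
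2. *Under the halving schedule, $\mathbb E\|p_k-q\|^2\lesssim(B+\log^2n)/n$ for all $k\ge n$.*

For PKL-CTD, Cauchy–Schwarz gives $|V_k-V|\le\|p_k-q\|$. This proves the claim made after Theorem 3.1.

For $M_{1/2}$, multiplying by $\overline\kappa\lesssim\log^2m$ bounds $\mathbb E\,d(p_k,q)^2$. Part 1, with $\alpha_0=c_\beta/\log m$ and uniform logits, gives settling time $O_\beta((\log m)^{4/(1-\beta)})$ under polynomial decay. Part 2 gives our main result.

**Theorem 5.4.** *Let $B\ge2\log m$. Among all preconditioners and all constant or stable schedules, the least time by which the algorithm settles from every $B$-bounded initialisation is*

$$\Theta(B\log^2m).$$

*This order is attained by $M_{1/2}$ with the halving schedule. Under the same conditions, KL-CTD and PKL-CTD need $\Omega(Bm)$ samples.*

## 6. Analysis of the temporal-difference setting

Kastner et al. (2025) chose $C^\top C$ because Bellman backups contract its norm. We modify the square root slightly so that it has this property too.

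**Definition 6.1.** Put $a=1/\log m$. Let $u$ be the $2\pi$-periodic function given on $[-\pi,\pi]$ by

$$u(\omega)=\left(\frac{|\omega|}{1+H|\omega|}\right)^{1-a}.$$

Let $U_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}u(\omega)\cos((j-k)\omega)\,d\omega$, and let $M^\gamma$ be the normalisation of $C^\top UC$.

At frequencies between $1/m$ and $1/H$, the matrix $C^\top UC$ has weight of order $1/|\omega|$, as $M_{1/2}$ does. At higher frequencies it behaves like a multiple of $C^\top C$. This absorbs the aliasing caused by the two-hot projection.

**Proposition 6.2.** *For $M^\gamma$, every $r\in[0,1-\gamma]$ and every $v\in W$,*

$$\|T_rv\|^2\le\gamma^{a}\|v\|^2.$$

*Moreover, $\overline\kappa(M^\gamma)\lesssim(H+\log m)\log m$.*

The results of this section concern the time-averaged error

$$\mathcal E_n=\max_x\frac1{t_n}\sum_{k<n}\alpha_k\,\mathbb E\,d\big(p_k(x),\tilde p^\pi(x)\big).$$

**Theorem 6.3.** *Run (1) with $M^\gamma$, a $B$-bounded initialisation and step sizes at most $4$. In every MDP of Section 2.1,*

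$$\mathcal E_n^2\lesssim H(H+\log m)\log^2m\cdot\frac{B+\sigma Q_n}{t_n},$$

*where $\sigma=1$ for sampled updates and $\sigma=0$ for expected updates.*

With step size $\sqrt{B/n}$, sampled updates therefore reach $\mathcal E_n\le\varepsilon$ for

$$n=O\big(BH^2(H+\log m)^2\log^4m\,/\,\varepsilon^4\big).$$

No density or mixing assumption is needed. By contrast, KL-CTD and PKL-CTD with step sizes at most $4$ need $\Omega(m)$ updates to guarantee $\mathcal E_n\le10^{-3}$ (Appendix D.4).

For expected updates we can identify the cost of bootstrapping.

**Theorem 6.4.** *Let $2\le H\le\sqrt m$ and $B\ge2\log m$. Let $M$ be any preconditioner with $\|T_rv\|\le\|v\|$ for all $r\in[0,1-\gamma]$ and $v\in W$. There are an MDP and a $B$-bounded initialisation for which expected updates with step sizes at most $4$ satisfy*

$$\mathcal E_n\ge\tfrac12\qquad\text{whenever }t_n>0\text{ and }n\le cBH\log^3m.$$

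For $2\le H\le\log m$ and any fixed accuracy below $1/2$, Theorem 6.3 with unit steps matches this bound. Bootstrapping then costs a factor of order $H\log m$ beyond the rate in Theorem 5.4.

## 7. Conclusion

Taking the square root of the PKL-CTD preconditioner reduces the dependence on the number of atoms from polynomial to polylogarithmic in Kolmogorov distance. Under the conditions of Theorem 5.4, no preconditioner does better by more than a constant.

Three gaps remain. From uniform logits, the optimal settling time for stable schedules lies between $\log^2m$ and $\log^3m$. For general preconditioners with arbitrary unstable early steps, we prove only the much weaker bound in Corollary 5.2(3). For sampled bootstrapping, our guarantee is time-averaged, and we do not claim that its exponents are sharp.

# APPENDICES

Appendices A–D prove the results of Sections 3–6 in order. Appendix E discusses related work. For a set $A$ of atoms, we write $p(A)=\sum_{i\in A}p_i$.

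## A. Proofs of results from Section 3

In this appendix we use $M=I$ without normalisation, so a stable schedule has $\alpha_k\le4$.

**Late steps are bounded.** Take $q=\frac34e_1+\frac14e_m$ and $k\ge N$. The interior atoms share one logit, so the value estimate is $\frac12-\frac12(p_1-p_m)$. Accuracy at time $k+1$ gives a history of $k$ samples after which the conditional expected error is at most $1/20$.

If the next sample is $z_m$, the error is at most $1/5$, which forces $p_1\ge1/10$. If it is $z_1$, the error is at most $1/15$, which forces $p_1\le5/6$. The odds $p_1/(1-p_1)$ in the second case are at least $e^{\alpha_k}$ times those in the first. Hence $e^{\alpha_k}\le45$, and $\alpha_k\le4$.

**Constant or stable schedules.** In both cases all steps are now at most $4$. Let $q$ be uniform on $\{z_i\ge1/2\}$, so that $V\ge3/4$ and $q_i\le2/m$. The logits sum to zero, so $\sum_ie^{\phi_{N,i}}\ge m$. Also

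$$\mathbb Ee^{\phi_{N,i}}\le\big(1+2(e^4-1)/m\big)^N\le e^{108N/m}.$$

Therefore $0.7\le\mathbb EV_N\le\frac12e^{108N/m}$, which gives $N\gtrsim m$.

**The instance for general schedules.** Fix a small absolute constant $\eta\le0.01$, and put $K=\lceil\eta m\rceil$ and $K'=\lceil\eta^2m\rceil$. Suppose for contradiction that $N^2\le0.01K'$. Below, $o(1)$ refers to $m\to\infty$ and is uniform over schedules.

Let $A$ be the $K$ largest atoms, and let $A'$ be the $K'$ largest atoms not exceeding $1/2$. Take $q=\frac12\mathrm{Unif}(A)+\frac12\mathrm{Unif}(A')$, so that $V\ge3/4-\eta$.

The remaining *background* atoms number at least $m/2$, share one logit, and have mean location at most $1/2$. Thus $V_k\le\frac12+\frac12p_k(A)$, and accuracy implies

$$\mathbb Ep_k(A)\ge0.38\qquad(k\ge N).\tag{4}$$

Shift all logits by a common constant so that atoms not sampled before time $N$ have logit zero at that time. Let $R^+$ and $R^-$ be the atoms whose logits are then positive and negative, respectively. Together they number at most $N$.

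Let $E$ be the event that the first $N$ samples are distinct. Its probability is at least $1-N^2/K'\ge0.99$. On $E$, permutation symmetry makes the time-$N$ logit of the $l$th sampled atom a deterministic number $c_l$. Put $P=\sum_l\max(c_l,0)$. Each sample lies in $A$ with probability $1/2$, so

$$\mathbb E\Big[\mathbf 1_E\sum_{i\in A\cap R^+}\phi_{N,i}\Big]\le P/2.$$

Put $P'=\max(P,K)$. Choose $n$ such that $\tau=t_n-t_N$ lies in $[\frac32P',\frac32P'+4]$. We bound the average of $p_k(A)$ over the window $N\le k<n$.

**Atoms in $A\cap R^+$.** An atom at or below the background level has probability at most $2/m$. Hence the background logit stays above $-2\tau/m$. Consider the last time an atom of $R^+$ is at or above the background. It loses at most $4$ in that step, and at most $2\alpha_k/m$ in each later step. Its logit therefore stays above $-4-2\tau/m$. Summing (1) over the window and over $A\cap R^+$ gives

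$$\frac1\tau\,\mathbb E\Big[\mathbf 1_E\sum_{k=N}^{n-1}\alpha_kp_k(A\cap R^+)\Big]\le\frac N{2K}+\frac{P/2+N(4+2\tau/m)}\tau\le\frac13+o(1).$$

**The other atoms of $A$.** Condition on the first $N$ samples, and assume $E$ holds. Since $e^\alpha-1\le14\alpha$ on $[0,4]$,

$$\mathbb E\sum_{i\in A\setminus R^+}e^{\phi_{k,i}}\le Ke^{7\tau/K}\le Ke^{14P'/K}.\tag{5}$$

It remains to bound the normaliser $Z_k=\sum_ie^{\phi_{k,i}}$ from below.

If $P\le K$, the background gives $Z_k\ge\frac m2e^{-4K/m}$. By (5), $\mathbb Ep_k(A\setminus R^+)=O(\eta)$.

If $P>K$, let $Y=R^+\cup(A'\setminus R^-)$. Then $K'/2\le|Y|\le2K'$ and $q(Y)\ge\frac12-o(1)$. Throughout the window,

$$\sum_{i\in Y}\phi_{k,i}\ge P-\sum_{l=N}^{n-1}\alpha_l\big(1-y_l(Y)\big).$$

The subtracted sum has mean at most $(\frac34+o(1))P$ and variance at most $\tau\le2P$. By Chebyshev's inequality, the right side is at least $P/5$ with probability $1-o(1)$. On that event, Jensen's inequality gives $Z_k\ge\frac{K'}2e^{P/(10K')}$. For small $\eta$, (5) then yields

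$$\mathbb Ep_k(A\setminus R^+)\le\frac{2K}{K'}\exp\Big(14-\frac K{10K'}\Big)+o(1).$$

Since $K/K'\to1/\eta$, we can choose $\eta$ so that the bound is at most $0.01+o(1)$ in both cases.

Adding the contribution of $E^c$, the weighted average of $\mathbb Ep_k(A)$ over the window is at most $\frac13+0.02+o(1)$. This contradicts (4), and proves Theorem 3.1. ∎

## B. Proofs of results from Section 4

### B.1. Proof of Proposition 4.3

Let $\mathcal L$ be the Laplacian of the path on $m$ vertices. Taking differences shows that $\mathcal LC^\top Cv=v$ for $v\in W$. Before normalisation we therefore have $M_s=\sum_{k=1}^{m-1}\lambda_k^{-s}\chi_k\chi_k^\top$, where

$$\lambda_k=4\sin^2\frac{\pi k}{2m}\ge\Big(\frac{2k}m\Big)^2,\qquad\chi_k(i)=\sqrt{\frac2m}\cos\frac{\pi k(i-1/2)}m.$$

These vectors satisfy $\chi_k(i)^2\le2/m$ and

$$\Big(\sum_{i\le j}\chi_k(i)\Big)^2=\frac{2\sin^2(\pi kj/m)}{m\lambda_k}.$$

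Hence $D^2\le\frac8m\sum_k\lambda_k^{-s}$. Cauchy–Schwarz gives $(Cv)_j^2\le(v^\top M_sv)\,\frac2m\sum_k\lambda_k^{s-1}$. It follows that

$$\overline\kappa(M_s)\le16\Big(\frac1m\sum_k\lambda_k^{-s}\Big)\Big(\frac1m\sum_k\lambda_k^{s-1}\Big).$$

The average $\frac1m\sum_k\lambda_k^{-s}$ is $O_s(1)$ for $s<1/2$ and $O_s(m^{2s-1})$ for $s>1/2$. At $s=1/2$ it is at most $(1+\log m)/2$. This proves the upper bounds.

For $s>1/2$, the first eigenvector and the pair $e_1,e_m$ give $D^2\gtrsim m^{2s-1}$. Since $M_s\preceq M_0+M_1$, the pair $e_1,e_2$ has squared distance at most $3$. Thus $\underline\kappa\gtrsim m^{2s-1}$.

For $s<1/2$, we have $D^2\ge2\cdot4^{-s}\ge1$. The uniform distributions on the two halves of the grid have squared distance $O(\lambda_1^{-s}/m)=O(m^{2s-1})$. Thus $\underline\kappa\gtrsim m^{1-2s}$. ∎

### B.2. Proof of Proposition 4.4

Put $\psi_i=e_i-e_1$ for $1\le i\le m$, and $\psi_i=0$ for all other integers $i$. Define

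$$v_j=\sum_{\sqrt m<l\le m/4}\frac{\psi_{j-l}-\psi_{j+l}}l.$$

We use the classical bound $|\sum_{l=1}^r\sin(l\omega)/l|\le2$, valid for all $r$ and $\omega$. It shows that the Fourier multiplier of this convolution has modulus at most $8$. By Parseval's identity,

$$\sum_j\|v_j\|^2\le64\sum_i\|\psi_i\|^2\le64m.$$

There are at least $m/2$ admissible indices $j$, so one of them has $\|v_j\|^2\le128$. For that index, $v_j=Z(q-q')$ with $Z=\sum_{\sqrt m<l\le m/4}1/l\ge\frac13\log m$. ∎

## C. Proofs of results from Section 5

Write $\phi_k=\phi_0+Mw_k$. Then $w_0=0$ and $w_{k+1}=w_k+\alpha_k(y_k-p_k)\in W$. Put $p(w)=\operatorname{softmax}(\phi_0+Mw)$. For $p=p(w)$ and $p'=p(w')$,

$$\langle w-w',p-p'\rangle=\mathrm J(p,p'):=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p).\tag{6}$$

On $(W,\langle\cdot,\cdot\rangle)$, the function $f(w)=\mathrm{KL}(q\|p(w))$ has gradient $p(w)-q$. Its second derivative in direction $v$ is $\operatorname{Var}_{p(w)}(Mv)$. Since $|(Mv)_i-(Mv)_j|\le\|v\|$, this variance is at most $\|v\|^2/4$. So $f$ is convex and $\frac14$-smooth.

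We also use the following consequence of data processing, valid for any set $A$:

$$\mathrm{KL}(p\|p')\ge p(A)\log\frac1{p'(A)}-\log2.\tag{7}$$

### C.1. Proof of Theorem 5.1

**Lemma C.1.** *Consider two runs with the same initialisation and step sizes. Suppose their targets are probability vectors with fixed conditional means $q$ and $q'$, where $\|q-q'\|\le\delta$. Then*

$$\sum_{k<n}\alpha_k\,\mathbb E\,\mathrm J(p_k,p_k')\le4\delta^2t_n^2+3Q_n.$$

*Proof.* Let $r_k^2=\mathbb E\|w_k-w_k'\|^2$. Expanding the square and using (6),

$$r_{k+1}^2\le r_k^2+2\alpha_k\delta r_k-2\alpha_k\mathbb E\,\mathrm J(p_k,p_k')+4\alpha_k^2.$$

Hence $r=\max_{k\le n}r_k$ satisfies $r^2\le2\delta t_nr+4Q_n$, so $r\le2\delta t_n+2\sqrt{Q_n}$. Summing the recursion bounds the required sum by $\delta t_nr+2Q_n\le4\delta^2t_n^2+3Q_n$. ∎

**Proof of (2).** Choose $i,j$ with $\|e_i-e_j\|=1$, and draw samples uniformly from $\{z_i,z_j\}$. Couple two runs by swapping the value of sample $k$ and keeping all other samples the same. Each run has the correct law.

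After step $k$, the log-odds $\log(p_i/p_j)$ of the two runs differ by $\alpha_k$. A later step $l$ changes this difference by at most $\alpha_l|\langle e_i-e_j,p_l-p_l'\rangle|\le\alpha_l$.

At time $\max(N,k+1)$, some outcome has Kolmogorov errors with $\epsilon+\epsilon'\le1/10$. An error of $\epsilon$ bounds the absolute log-odds by $\psi(\epsilon)=\log\frac{1+4\epsilon}{1-4\epsilon}$. This function is convex and vanishes at zero. So the two log-odds differ by at most $\psi(1/10)<1$, which proves (2). In particular, $\alpha_k\le1$ for $k\ge N-1$.

**Two pairs of runs.** Let $q,q'$ attain $\underline\kappa$, and put $\delta=\underline\kappa^{-1/2}$. There is a half-line $A$ with $q(A)=1$ and $q'(A)=0$. In each case of the theorem we construct runs satisfying Lemma C.1, with $\mathbb E\,\mathrm J(p_k,p_k')\ge\Lambda\ge5$ for all $k\ge N$.

For a fixed initialisation, sample from $q$ and from $q'$. Then $\mathbb Ep_k(A)\ge0.95$ and $\mathbb Ep_k'(A)\le0.05$. Data processing and joint convexity give $\mathbb E\,\mathrm J\ge1.8\log19>5$. Take $\Lambda=5$.

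For $B$-bounded initialisations, put $\eta=me^{-B}\le e^{-B/2}$. Start both runs at

$$p_0=(1-\eta)q'+\eta\mathbf 1/m.$$

The first run samples from $(1-\eta)q+\eta\mathbf 1/m$. The second has the constant target $p_0$, so it never moves. The target means are within $\delta$ of each other. We have $p_0(A)\le\eta$, while $\mathbb Ep_k(A)\ge0.9$ for $k\ge N$. By (7), we may take $\Lambda=B/3$.

**Proof of (3).** Late steps are at most $1$ and their sum diverges. Also $\underline\kappa\ge16$ by Proposition 4.4. We can therefore choose $n$ such that

$$\tau=t_n-t_N\in[\Lambda\underline\kappa/80,\ \Lambda\underline\kappa/40].$$

Lemma C.1 gives

$$\Lambda\tau\le\frac{8t_N^2}{\underline\kappa}+\frac{8\tau^2}{\underline\kappa}+3Q_N+3\tau.$$

The second and fourth terms on the right total at most $\frac45\Lambda\tau$. Hence

$$t_N^2/\underline\kappa+Q_N\ge\Lambda^2\underline\kappa/3200,$$

which proves both versions of (3). ∎

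### C.2. Proof of Corollary 5.2

By (2), a constant schedule that settles is stable. A stable schedule has $t_N\le8N$ and $Q_N\le64N$.

For polynomial decay, $\alpha_{N-1}\le1$ gives $\alpha_0\le N^\beta$. Hence $t_N=O_\beta(N)$ and $Q_N=O_\beta(N^{2\beta})$.

For a general schedule, backward induction in (2) gives $t_N\le2^N$, and so $Q_N\le4^N$.

Substituting each pair of bounds into (3) proves the three claims. ∎

### C.3. Proof of Proposition 5.3

Consider an exact gradient step $x_{k+1}=x_k-\alpha g_k$, where $g_k=\nabla f(x_k)$ and $\alpha\le4$. We use three standard facts about convex $\frac14$-smooth functions (Nesterov, 2004). First, the step map is non-expansive. Second, the gradient is co-coercive:

$$\langle g_k-g_{k+1},x_k-x_{k+1}\rangle\ge4\|g_k-g_{k+1}\|^2.$$

Third, for every $v$,

$$2\alpha\big(f(x_{k+1})-f(v)\big)\le\|x_k-v\|^2-\|x_{k+1}-v\|^2.\tag{8}$$

Co-coercivity gives $\langle g_k,g_{k+1}\rangle\ge\|g_{k+1}\|^2$. With convexity, this yields

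$$\|g_{k+1}\|\le\|g_k\|,\qquad f(x_{k+1})\le f(x_k)-\alpha\|g_{k+1}\|^2.\tag{9}$$

The noise $y_k-q$ is centred and has norm at most $1$. By non-expansiveness, a sampled run and an exact run that agree at time $k_0$ satisfy

$$\mathbb E\|w_k-x_k\|^2\le Q_k-Q_{k_0}.\tag{10}$$

**Part 1.** Since $f\ge0$ and $f(0)\le B$, (9) gives $\|g_k\|^2\le B/t_k$ for the exact run from $0$. Combine this with (10) and the fact that $\nabla f$ is $\frac14$-Lipschitz.

**Part 2.** We first prove a discrete form of a gradient-flow estimate of Brezis (1973). After $\ell\ge2$ exact steps of size $\alpha$, for every $v$,

$$\|g_\ell\|^2\le\frac\ell{\ell-1}\Big(\|\nabla f(v)\|^2+\frac{\|x_0-v\|^2}{\ell^2\alpha^2}\Big).\tag{11}$$

Let $\Psi_k=k\alpha(f(x_k)-f(v))+\frac12\|x_k-v\|^2$. By (8) and (9), $\Psi_{k+1}-\Psi_k\le-k\alpha^2\|g_\ell\|^2$ for $k<\ell$. By convexity, $\Psi_\ell\ge-\frac12\ell^2\alpha^2\|\nabla f(v)\|^2$. Summing over $k$ gives (11).

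If $\ell\le b$, then $n\lesssim\log^2n$ and the claim is trivial. So assume $\ell>b$. Number the phases $0,\dots,b$, and let $n_j$ be the length of phase $j$. Let $v_j$ be the result of running phase $j$ with exact gradients, starting from the actual iterate at the beginning of that phase.

As in Part 1, $\|\nabla f(v_0)\|^2\le2B/n$. For $j\ge1$, apply (11) with $v=v_{j-1}$, and apply (10) to phase $j-1$:

$$\mathbb E\|\nabla f(v_j)\|^2\le\frac\ell{\ell-1}\Big(\mathbb E\|\nabla f(v_{j-1})\|^2+\frac{4n_{j-1}}{\ell^2}\Big).$$

Since $(\ell/(\ell-1))^b\le e$ and $\ell\ge n/(4b)$, we obtain

$$\mathbb E\|\nabla f(v_b)\|^2\le e(2B+64b^2)/n.$$

Continue the exact run from $v_b$ for all $k\ge n$. Its gradient norm does not increase. By (10), its mean squared distance from the actual run is at most $\ell4^{-b}+\sum_{k\ge n}k^{-2}\le3/n$. Lipschitz continuity of $\nabla f$ completes the proof. ∎

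### C.4. Proof of Theorem 5.4

For constant or stable schedules, Theorem 5.1 gives $N^2/\underline\kappa+N\gtrsim B^2\underline\kappa$. Hence $N\gtrsim B\underline\kappa$, and Propositions 4.3 and 4.4 give the lower bounds.

For $M_{1/2}$ with the halving schedule, and all $k\ge n$,

$$\mathbb E\,d(p_k,q)^2\lesssim\frac{(B+\log^2n)\log^2m}n.$$

This is at most $1/400$ when $n$ is a large enough constant multiple of $B\log^2m$. ∎

## D. Proofs of results from Section 6

### D.1. Proof of Proposition 6.2

We work before normalisation. Extend $F=Cv$ by zero to $\mathbb Z$, and put $\hat F(\omega)=\sum_jF_je^{-\mathrm ij\omega}$. Then

$$\|v\|^2=\frac1{2\pi}\int_{-\pi}^\pi u\,|\hat F|^2.$$

**The backup in frequency.** In index coordinates, $z\mapsto r+\gamma z$ is a map $i\mapsto\theta+\gamma i$ of $[1,m]$ into itself. The two-hot projection averages a distribution function over grid cells, as can be checked on point masses. So $F'=CT_rv$ satisfies

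$$F'_j=\int_j^{j+1}F_{\lfloor(t-\theta)/\gamma\rfloor}\,dt.$$

Let $\zeta(\omega)=\int_0^1e^{-\mathrm i\omega t}dt$ and $S(\omega)=|\zeta(\omega)|^2=\sin^2(\omega/2)/(\omega/2)^2$. Write $\omega_l=\xi+2\pi l$, and recall that $\sum_{l\in\mathbb Z}S(\omega_l)=1$.

As a function of a real variable $j$, the integral above is continuous and compactly supported, and its Fourier transform is $O(\omega^{-2})$. Poisson summation gives

$$\hat F'(\xi)=\gamma\sum_le^{-\mathrm i\theta\omega_l}\,\overline{\zeta(\omega_l)}\,\zeta(\gamma\omega_l)\,\hat F(\gamma\omega_l).$$

By Cauchy–Schwarz, $|\hat F'(\xi)|^2\le\gamma^2\sum_lS(\gamma\omega_l)|\hat F(\gamma\omega_l)|^2$. Integrate against $u$, unfold the sum, change variables and fold again:

$$\int_{-\pi}^\pi u|\hat F'|^2\le\gamma\int_{\mathbb R}u(\omega/\gamma)S(\omega)|\hat F(\omega)|^2d\omega=\gamma\int_{-\pi}^\pi|\hat F(\xi)|^2\sum_lS(\omega_l)\,u(\omega_l/\gamma)\,d\xi.\tag{12}$$

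**Contraction.** Write $u=g^{1-a}$. For every real $\omega$, we have $g(\omega)\le|\omega|/(1+H|\omega|)\le1/H$. By symmetry we may take $\xi\in[0,\pi]$. Separate the term $l=0$ and use $1-S(\xi)\le\xi^2/12$:

$$\sum_lS(\omega_l)\,g(\omega_l/\gamma)\le\frac\xi{\gamma+H\xi}+\frac{\xi^2}{12}\cdot\frac\gamma{H(\gamma+H\xi)}.$$

Since $H(1-\gamma)=1$, we also have

$$\frac{g(\xi)}\gamma=\frac\xi{\gamma+H\xi}+\frac{\xi^2}{\gamma(1+H\xi)(\gamma+H\xi)}.$$

The first expression is at most the second, because $\gamma^2(1+H\pi)\le12H$. By Jensen's inequality, the sum in (12) is at most $\gamma^{a-1}u(\xi)$. This proves the contraction.

**Condition number.** For $v=e_i-e_j$, we have $|\hat F(\omega)|^2\le\min(m^2,\pi^2/\omega^2)$ on $[-\pi,\pi]$. Since $m^a=e$,

$$D^2\le\frac1\pi\int_0^\pi\omega^{1-a}\min(m^2,\pi^2/\omega^2)\,d\omega\lesssim\log m.$$

Fourier inversion and Cauchy–Schwarz give

$$F_j^2\le\frac{\|v\|^2}\pi\int_0^\pi\frac{d\omega}{u(\omega)}\le\frac{\|v\|^2}\pi\int_0^\pi(\omega^{a-1}+H)\,d\omega\le(\log m+H)\|v\|^2.$$

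Multiplying the two bounds proves the claim. ∎

### D.2. Proof of Theorem 6.3

Consider one update at one state, with step $\alpha\le4$, current prediction $p$ and mean target $\bar y$. For any probability vector $q$, smoothness gives

$$\mathbb E\,\mathrm{KL}(q\|p^+)\le\mathrm{KL}(q\|p)+\alpha\langle p-q,\bar y-p\rangle+\frac{\alpha^2}8\big(\|\bar y-p\|^2+\sigma\big).$$

We have $2\langle p-q,\bar y-p\rangle=\|\bar y-q\|^2-\|p-q\|^2-\|\bar y-p\|^2$. Since $\alpha\le4$, it follows that

$$\mathbb E\,\mathrm{KL}(q\|p^+)\le\mathrm{KL}(q\|p)+\frac\alpha2\big(\|\bar y-q\|^2-\|p-q\|^2\big)+\frac{\sigma\alpha^2}8.\tag{13}$$

Take $q=\tilde p^\pi(x)$. Let $P^\pi$ be the substochastic matrix of non-terminal transitions. Proposition 6.2 and Jensen's inequality give

$$\|\bar y_k(x)-\tilde p^\pi(x)\|^2\le\gamma^a\sum_{x'}P^\pi(x'|x)\,\|p_k(x')-\tilde p^\pi(x')\|^2.$$

Put $\Sigma=\max_x\sum_{k<n}\alpha_k\mathbb E\|p_k(x)-\tilde p^\pi(x)\|^2$. Summing (13) yields

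$$\Sigma\le\gamma^a\Sigma+2B+\sigma Q_n/4.$$

Finally, $1-\gamma^a\ge1/(H\log m)$ and $\mathcal E_n^2\le\overline\kappa\,\Sigma/t_n$. ∎

### D.3. Proof of Theorem 6.4

**The instance.** Take $j,q,q'$ from Proposition 4.4, and put $\delta=\|q-q'\|$. Let $L=\lfloor H\log m/8\rfloor$, and use states $x_1,\dots,x_L$. State $x_1$ terminates with a payoff drawn from $q$. For $i>1$, state $x_i$ moves to $x_{i-1}$ with reward $(1-\gamma)z_j$.

Let $T$ be the backup for this reward. It contracts locations towards $z_j$. The fixed point at $x_i$ is $q_i=T^{i-1}q$. Put $q_i'=T^{i-1}q'$ and $\eta=me^{-B}\le e^{-B/2}$. Initialise $x_i$ at

$$s_i=(1-\eta)q_i'+\eta\mathbf 1/m.$$

Let $A=\{1,\dots,j-1\}$. Mass cannot cross $z_j$, so $s_i(A)\le\eta$.

We claim that $q_i(A)\ge3/4$. Under $T$, the index distance from $j$ is multiplied by $\gamma$ and then rounded without bias. Each rounding has conditional variance at most $1/4$. Start from any distance exceeding $\sqrt m$. After fewer than $L$ steps, the distance has mean at least $e^{-2L/H}\sqrt m\ge m^{1/4}$ and variance at most $H/4$. By Chebyshev's inequality, it is zero with probability at most $H/(4\sqrt m)\le1/4$. This proves the claim.

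**Predictions stay close to $q_i'$ in norm.** Write $t=t_n$. At $x_i$, apply (13) with comparator $q_i'$ and $\sigma=0$. The initial divergence is at most $2\eta$. Non-expansiveness of $T$ and induction on $i$ give

$$\sum_{k<n}\alpha_k\|p_k(x_i)-q_i'\|^2\le t\delta^2+4L\eta.\tag{14}$$

**The total movement of the logits is small.** Put $K_{k,i}=\mathrm{KL}(p_k(x_i)\|s_i)$, and define $w_k(x_i)$ as in Appendix C. At state $x_i$,

$$\langle w,y-p\rangle=\mathrm{KL}(y\|s_i)-\mathrm{KL}(y\|p)-\mathrm{KL}(p\|s_i).$$

Pinsker's inequality gives $\mathrm{KL}(y\|p)\ge2\|y-p\|^2$. Since $\alpha_k\le4$,

$$\tfrac12\|w_{k+1}(x_i)\|^2-\tfrac12\|w_k(x_i)\|^2\le\alpha_k\big(\mathrm{KL}(y_k(x_i)\|s_i)-K_{k,i}\big).\tag{15}$$

For $i=1$, the first divergence on the right is at most $B$.

For $i>1$, we first bound the row sums of $T$. Each is at most the sum of a unit tent function over a lattice of spacing $\gamma$. As a function of the lattice offset, this sum is periodic and piecewise linear. Its only concave kinks occur when a lattice point is at the peak of the tent. Since $\gamma\ge1/2$, its maximum is $1+2(1-\gamma)$.

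Hence $Ts_{i-1}\le(1+2/H)s_i$ coordinatewise. Data processing then gives

$$\mathrm{KL}(y_k(x_i)\|s_i)\le K_{k,i-1}+2/H.$$

Summing (15) over states makes the divergences telescope. For every $k\le n$, we obtain

$$\sum_i\|w_k(x_i)\|^2\le2t(B+2L/H)\le4Bt.\tag{16}$$

**Conclusion.** By (6),

$$K_{k,i}\le\|w_k(x_i)\|\,\big(\|p_k(x_i)-q_i'\|+\eta\big).$$

Let $\bar K$ be the average of $K_{k,i}$ with weights $\alpha_k/(Lt)$. Cauchy–Schwarz, (14) and (16) give

$$\bar K\le\sqrt{\frac{4Bt}L}\Big(\sqrt{\delta^2+\frac{4L\eta}t}+\eta\Big)\le\frac{70}{\log m}\sqrt{\frac{Bt}L}+4.$$

If $n\le cBH\log^3m$ with $c$ small enough, then $\bar K\le B/10$. By (7), the same weighted average of the mass that $p_k(x_i)$ puts on $A$ is at most $\frac15+\frac{2\log2}B\le\frac14$. Since $q_i(A)\ge3/4$ for every $i$, some state has average error at least $1/2$. ∎

### D.4. Time-averaged error of KL-CTD and PKL-CTD

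Apply Lemma C.1 to a pair attaining $\underline\kappa$, with step sizes at most $4$. The weighted average of $\mathbb E\,\mathrm J$ is at most $4t_n/\underline\kappa+12$.

If both runs have $\mathcal E_n\le10^{-3}$, then data processing and joint convexity make this average at least $1.996\log999>13$. Hence $n\ge\underline\kappa/16$, which is $\Omega(m)$ for both algorithms. ∎

## E. Related work

The closest work is that of Kastner et al. (2025). Preconditioning the KL update is their idea, as is pairing a KL Lyapunov function with a contraction in the preconditioner's norm. Appendix D.2 is a finite-time form of that argument. Their guarantees are asymptotic for a fixed grid. We know of no earlier lower bound that holds across preconditioners for this algorithm.

Peng et al. (2024) and Kaya & Hashemi (2026) give sharp rates for updates that are linear in the probabilities. Peng et al. (2025) use preconditioning in that linear setting, with function approximation. These analyses do not cover softmax logits. Zhang et al. (2023) obtain Kolmogorov guarantees for a model-based estimator, assuming bounded reward densities.

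The logarithmic geometry of thresholds behind Section 4 is known. Forster et al. (2003) determine the optimal margin for embedding threshold functions, and Fichtenberger et al. (2023) use a square-root factorisation of $C$ for private counting. Our contribution is to show that this geometry governs the sample complexity of softmax categorical learning.

Nguyen-Tang et al. (2021) prove that the unprojected Bellman operator contracts discrepancies built from the kernels $-|z-z'|^a$. Wiltzer et al. (2024) combine such contractions with kernel-dependent projections. Proposition 6.2 uses the same scaling idea while keeping the standard two-hot projection.

Proposition 5.3 is an auxiliary optimisation estimate, and we claim no novelty for its method. It combines step decay (Ge et al., 2019) with the estimate of Brezis (1973). Allen-Zhu (2018) obtains comparable gradient-norm rates by recursive regularisation.
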